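# On the possible cardinals of the B-differential of the componentwise minimum of two affine vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many Jacobians the B-differential of the componentwise minimum of two affine functions on $\mathbb R^n$ can contain, when the number $p$ of nondifferentiable components exceeds an absolute constant. Equivalently, it lists the possible numbers of cells of an arrangement of $p$ hyperplanes through the origin, repetitions being allowed, in every dimension. If $n\leqslant p-2$, all the positive even integers up to Winder's bound occur. If $n\geqslant p-1$, the only ones that are missed have the form $2^p-j$, where $0<j<2p$ and $j$ is not a power of two. For distinct hyperplanes, the list is the same from $(2p)^{3/2}$ on, and this threshold is optimal up to $6p$ when $n\geqslant3$. The proof builds families of vectors with a prescribed number of independent subsets, by combining greedy degenerations with zero-sum conditions acting at several scales.

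**Keywords** B-differential · componentwise minimum of functions · dual approach · hyperplane arrangement · independent set · Martinov's theorem · Winder's formula · zero-sum subset.

**Mathematics Subject Classification (2020)** 05B35 · 49J52 · 52C35 · 90C33.

## 1 Introduction

Given $A,B\in\mathbb R^{m\times n}$ and $a,b\in\mathbb R^m$, consider the function
$$H:x\in\mathbb R^n\mapsto\min(Ax+a,Bx+b)\in\mathbb R^m,$$
where the minimum is taken componentwise. Its *B-differential* $\partial_BH(x)$ collects the limits of $H'(x_k)$ along the sequences $x_k\to x$ of points of differentiability. The zeros of $H$ are the solutions to a linear complementarity problem, and the semismooth Newton method picks its matrices in $\partial_BH(x)$ [15].

Let $p$ be the number of indices $i$ such that $(Ax+a)_i=(Bx+b)_i$ and $A_{i,:}\ne B_{i,:}$, and assume that $p\geqslant1$. Let $V\in\mathbb R^{n\times p}$ have as columns $v_1,\dots,v_p$ the corresponding rows of $B-A$. Dussault, Gilbert and Plaquevent-Jourdain [5; proposition 3.3] showed that $\partial_BH(x)$ is in bijection with
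$$\mathcal S(V):=\{s\in\{\pm1\}^p:\ \exists\,h\in\mathbb R^n,\ s_iv_i^{\mathsf T}h>0\text{ for all }i\},$$
that is, with the set of cells cut out by the hyperplanes $v_i^\perp$. Any $V$ with nonzero columns arises in this way, from $H(x)=\min(0,V^{\mathsf T}x)$ at $x=0$. The cardinal $|\partial_BH(x)|$ is even and does not exceed *Winder's bound*
$$W(n,p):=2\sum_{i=0}^{n-1}\binom{p-1}{i}\leqslant2^p .$$

It is observed in [5; §3.3.2], for $p=4$, that some even values are missed. This raises the question studied here: *which integers are cardinals of such a B-differential?* Denote by $\mathcal K(n,p)$ the set of values of $|\mathcal S(V)|$ for the matrices $V\in\mathbb R^{n\times p}$ with nonzero columns, of any rank. Denote by $\mathcal K^\circ(n,p)$ the subset obtained with pairwise non-colinear columns. This subset corresponds to distinct hyperplanes, or to connected B-differentials [5; proposition 4.5].

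We prove that there is an absolute constant $p_0$ such that, for all $p\geqslant p_0$ and all $n\geqslant1$,
$$
\mathcal K(n,p)=\begin{cases}
\{2,4,\dots,W(n,p)\}&\text{if }n\leqslant p-2,\\
\{2,4,\dots,2^p-2p\}\cup\{2^p-2^k:1\leqslant k\leqslant p-1\}&\text{if }n=p-1,\\
\mathcal K(p-1,p)\cup\{2^p\}&\text{if }n\geqslant p.
\end{cases}\tag{1.1}
$$
For these $p$, the sets $\mathcal K^\circ(n,p)$ and $\mathcal K(n,p)$ coincide from $(2p)^{3/2}$ on, while some even integer within $6p$ of this threshold belongs to no $\mathcal K^\circ(n,p)$.

In fixed dimension, the question has a long history. It is usually phrased in terms of the number $|\mathcal S(V)|/2$ of regions in projective space. For $n=3$, it was raised by Grünbaum [9; 1972], solved by Martinov [12; 1993] and taken up again by Arnold [1; 2008]. In higher dimension, Shnurnikov found the first values [16; 2012]. The closest work to ours is his note [17; 2015], according to which, for a given dimension and $p$ large, every number of regions between $2p^{3/2}$ and the maximum occurs. The integers concerned there are polynomial in $p$. The threshold on $p$ in that statement necessarily depends on $n$, because of the gaps in the last two lines of (1.1).

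In a complementarity problem, $n$ and $p$ may be of the same order, so that the values to be reached are exponential in $p$. To our knowledge, this regime has not been considered. Its difficulty is that $p$ hyperplanes must produce an almost arbitrary even integer with $p$ binary digits, which leaves none of them to spare. Inverse counting questions of a similar flavor have been studied for permanents [3], for bases of matroids [13,7] and for other objects [4].

Section 2 recalls the results of Winder and Martinov. Section 3 relates the problem to the count of independent subsets and presents two tools based on zero-sum subsets. Section 4, the core of the paper, shows that this count can be prescribed (theorem 4.1). Section 5 derives (1.1), the result on $\mathcal K^\circ(n,p)$, and the least number of components needed to get a given large cardinal.

**Notation.** We set $[1:N]:=\{1,\dots,N\}$ and $\binom N{\leqslant d}:=\sum_{i\leqslant d}\binom Ni$, and define $\binom N{\geqslant d}$ similarly. A *$k$-subset* is a subset with $k$ elements. The span of a family of vectors is denoted by "vect", and the dimension of the null space of a matrix by "null". The coefficient of $y^i$ in a polynomial $P$ is $[y^i]P$, which vanishes for $i<0$.

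## 2 Background

The first result is due to Winder [18]; see [5; (4.5) and proposition 4.10] for this form.

**Proposition 2.1 (Winder's formula and bound)** *If $V\in\mathbb R^{n\times p}$ has nonzero columns and rank $r$, then*
$$|\mathcal S(V)|=\sum_{I\subseteq[1:p]}(-1)^{\operatorname{null}(V_{:,I})}\qquad\text{and}\qquad|\mathcal S(V)|\leqslant W(r,p).\tag{2.1}$$

The second one is Martinov's classification [12].

**Proposition 2.2 (rank three)** *Let $p\geqslant3$ and $\tau_k:=(p-k)(k+1)+\binom k2$. The values of $|\mathcal S(V)|/2$, for the matrices $V$ of rank 3 with $p$ pairwise non-colinear columns, are the integers of the intervals*
$$\big[\tau_k-\min\big(p-k,\tbinom k2\big),\ \tau_k\big],\qquad k\in[1:p-2].\tag{2.2}$$
*In particular, they are all $\geqslant2(p-1)$.*

A *configuration* is a finite family $G=(g_i)$ of nonzero vectors of a real vector space. Only its matroid [14] matters below, that is, the ranks $\operatorname{rk}(I):=\dim\operatorname{vect}\{g_i:i\in I\}$. An index set $I$, possibly empty, is *independent* if $\operatorname{rk}(I)=|I|$. It is an *independent flat* if, in addition, its span contains no $g_i$ with $i\notin I$.

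The *direct sum* $G\oplus G'$ is obtained by placing $G$ and $G'$ in complementary subspaces. For $1\leqslant k\leqslant c$, we denote by $U_{k,c}$ a configuration of $c$ vectors such that $\operatorname{rk}(I)=\min(k,|I|)$. Finally, $F_c$ is a configuration of $c$ independent vectors.

## 3 Related counting problems

### 3.1 Independent subsets

The next proposition is the known count of the regions of an affine arrangement with generic right-hand sides, a consequence of Zaslavsky's theorem [19]. Formula (2.1) gives a short proof.

**Proposition 3.1 (from independent sets to Jacobians)** *Suppose that a configuration of $N$ vectors of $\mathbb R^d$ has exactly $t$ independent sets. Then $2t\in\mathcal K^\circ(d+1,N+1)$.*

*Proof* Take $v_i:=(g_i,\eta_i)$ for $i\leqslant N$ and $v_{N+1}:=(0,1)$. For $\eta$ outside a finite union of proper subspaces, one has $\operatorname{rank}(V_{:,I})=\operatorname{rk}(I)+1$ for every dependent $I\subseteq[1:N]$. Since the $g_i$'s are nonzero, the columns of $V$ are then pairwise non-colinear.

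For $I\subseteq[1:N]$, the nullities associated with $I$ and $I\cup\{N+1\}$ both vanish if $I$ is independent, and differ by one otherwise. Hence (2.1) gives $|\mathcal S(V)|=2t$. □

### 3.2 Zero-sum subsets

**Lemma 3.2 (prescribed number of zero-sum subsets)** *There is a constant $k_*$ with the following property. If the integers $k$, $M$ and $z$ satisfy $k_*\leqslant k\leqslant2M/3$ and*
$$0\leqslant z\leqslant\binom Mk\exp\big(-4\sqrt k\,\ln^2M\big),$$
*then some set of $M$ distinct real numbers has exactly $z$ $k$-subsets with zero sum.*

*Proof* Set $\ell:=\lceil\sqrt k\rceil$, $L:=\lceil2\sqrt k\log_2M\rceil+1$, $M_0:=M-4\ell-L-1$ and $k_0:=k-2\ell-2$. If $k_*$ is large enough,
$$1\leqslant k_0\leqslant M_0,\qquad k\leqslant2^{\ell/2},\qquad M-M_0+2\leqslant4\sqrt k\ln M.$$

1) Let $C(s)$ be the number of $k_0$-subsets of $[1:M_0]$ with sum $s$. For the least possible sum $s_{\min}$, one has $C(s_{\min})=1$. In a subset with a larger sum, some element can be decreased by one, so that $C(s)\leqslant kC(s-1)$ for $s>s_{\min}$. There are at most $M^2$ possible sums, hence
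$$\max_sC(s)\geqslant M^{-2}\binom{M_0}{k_0}\geqslant M^{-(M-M_0+2)}\binom Mk\geqslant z .$$

2) We claim that $z=\sum_{h=1}^Lc_hC(s_h)$, for distinct integers $s_h$ and integers $0\leqslant c_h\leqslant2^\ell$.

Start with the remainder $z':=z$. While $z'\geqslant1$, take the least $s$ such that $C(s)\geqslant2^{-\ell}z'$, set $c:=\lfloor z'/C(s)\rfloor\leqslant2^\ell$ and subtract $cC(s)$ from $z'$. If $s=s_{\min}$, the new remainder vanishes. Otherwise, it is less than
$$C(s)\leqslant kC(s-1)<2^{-\ell/2}z' .$$
It is also less than $2^\ell C(s-1)$, so that the next $s$ is smaller. Since $z\leqslant M^k$, the process ends within $L$ rounds. We complete the list with $c_h=0$ and distinct negative $s_h$'s.

3) In a space with basis $\mathbf e,\mathbf f,\mathbf g_0,\dots,\mathbf g_{2\ell}$, consider the following $M$ distinct vectors:

- the vectors $i\,\mathbf e$, for $i\in[1:M_0]$;
- the vector $\mathbf g_0$ and, for $i\in[1:2\ell]$, the pair formed of $\mathbf g_i$ and $\mathbf g_i+2^{\lceil i/2\rceil-1}\mathbf f$;
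- the *selectors* $-s_h\mathbf e-(c_h-1)\mathbf f-\sum_{i=0}^{2\ell}\mathbf g_i$, for $h\in[1:L]$.

A zero-sum $k$-subset contains a selector, since the other vectors are nonzero with nonnegative coordinates. The coordinate on $\mathbf g_0$ shows that it contains only one, say the $h$th. It then contains $\mathbf g_0$, one vector of each pair, and $k_0$ vectors of the first kind with sum $s_h\mathbf e$. The choices in the pairs encode two integers of $\{0,\dots,2^\ell-1\}$ with sum $c_h-1$, which leaves $c_h$ possibilities.

There are therefore $\sum_hc_hC(s_h)=z$ zero-sum $k$-subsets. A generic linear form maps these vectors to distinct numbers having the same zero-sum subsets. □

### 3.3 Projections with prescribed degeneracies

Zero sums are turned into linear dependencies by the curve
$$\gamma(\xi):=(1,\xi,\dots,\xi^{q-2},\xi^q)\in\mathbb R^q.$$
Any $q-1$ distinct points of this curve are independent, and the determinant of $q$ of them is the Vandermonde determinant multiplied by the sum of their parameters. This device is classical in complexity theory [11,6], and its combinatorial counterpart appears in [8]. The next lemma applies it within a configuration that already has dependencies.

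**Lemma 3.3 (projection)** *Let $X$ be a possibly empty independent flat of a configuration $G$. Let $(\xi_i)_{i\in X}$ be distinct real numbers and let $q\geqslant2$. Then there is a linear map $\phi$ from $\operatorname{vect}G$ to $\mathbb R^q$ such that, for every index set $I$,*
$$\dim\operatorname{vect}\{\phi(g_i):i\in I\}=\begin{cases}q-1&\text{if }I\subseteq X,\ |I|=q\text{ and }\sum_{i\in I}\xi_i=0,\\ \min(q,\operatorname{rk}(I))&\text{otherwise.}\end{cases}$$

*Proof* Consider the vector space of the linear maps $\phi$ such that $\phi(g_i)=\lambda_i\gamma(\xi_i)$ for $i\in X$, with arbitrary $\lambda_i\in\mathbb R$. For all these maps, the left-hand side is at most the right-hand side. Equality is expressed by the nonvanishing of a minor. It is therefore enough to obtain it for each $I$ separately, since a generic $\phi$ then suits all the $I$'s.

Let $E:=\operatorname{vect}\{g_i:i\in I\}$ and $E_X:=E\cap\operatorname{vect}\{g_i:i\in X\}$. Call $J\subseteq X$ *good* if $|J|=\min(q,\dim E_X)$ and if the coordinates with indices in $J$, in the basis $(g_i)_{i\in X}$, are independent linear forms on $E_X$. Good sets exist.

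For a good $J$, take $\lambda_i=1$ on $J$ and $\lambda_i=0$ on $X\setminus J$. Then $\phi(E_X)=\operatorname{vect}\{\gamma(\xi_i):i\in J\}$. This space has dimension $|J|$, unless $J$ is a zero-sum $q$-subset, in which case it has dimension $q-1$. Furthermore, $\phi$ can still be chosen freely on a complement of $E_X$ in $E$.

One thus reaches $\dim\phi(E)=\min(q,\dim E)$, except when $E=E_X$ and all the good sets are zero-sum $q$-subsets. In that case $I\subseteq X$, because $X$ is a flat, and the good sets are the $q$-subsets of $I$. As the $\xi_i$'s are distinct, this forces $|I|=q$. Then $I$ is a zero-sum $q$-subset and the dimension $q-1$ is reached. □

Apply lemmas 3.2 and 3.3 to $F_{3j}$, with $X=[1:3j]$ and target dimension $2j$. For $j$ large and
$$0\leqslant z\leqslant\binom{3j}{j}\exp\big(-4\sqrt{2j}\,\ln^2(3j)\big),\tag{3.1}$$
one gets a *tuned block* $T_{j,z}$. It has the same ranks as $U_{2j,3j}$, except for exactly $z$ subsets of size $2j$, whose rank is $2j-1$.

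## 4 Prescribing the number of independent sets

This section is devoted to the proof of the following result.

**Theorem 4.1 (number of independent sets)** *There is an absolute constant $N_0$ with the following property. If the integers $N$, $d$ and $t$ satisfy*
$$N\geqslant N_0,\qquad3\leqslant d\leqslant N-2\qquad\text{and}\qquad\binom N{\leqslant d-1}<t\leqslant\binom N{\leqslant d},$$
*then some configuration of $N$ vectors of $\mathbb R^d$ has exactly $t$ independent sets.*

Throughout the section, $N$ is large. All the asymptotic estimates are uniform in $d$ and $t$.

### 4.1 Primal and dual formulations

When $d>N/2$, we build the dual configuration. To treat both cases together, we define an integer $q\leqslant N/2$, a count $\Phi$, a polynomial $P_G$ and weights $w_j$ as follows.

| | Primal case ($d\leqslant N/2$) | Dual case ($d>N/2$) |
|---|---|---|
| $q$ | $d$ | $N-d$ |
| $\Phi(G)$ | number of independent sets of size $\leqslant q$ | number of sets of rank $\geqslant q$ |
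| $P_G(y)$ | $\sum_{I\text{ independent}}y^{\operatorname{rk}(I)}$ | $\sum_Iy^{\operatorname{rk}(I)}$ |
| $w_j(G)$ | $\sum_{i\leqslant q-j}[y^i]P_G$ | $[y^{q-j}]P_G$ |

In both cases, $P_{G\oplus G'}=P_GP_{G'}$, $P_{F_c}=(1+y)^c$ and $P_G(0)=w_q(G)=1$. It follows that
$$w_j(G\oplus G')=\sum_i\big([y^i]P_{G'}\big)\,w_{j+i}(G)\geqslant w_j(G).\tag{4.1}$$

A configuration $G$ of $N$ vectors is said to be *admissible* if its *excess* $\rho(G):=\Phi(G)-t$ is nonnegative. Since $\Phi(F_N)=\binom N{\leqslant d}$, the configuration $F_N$ is admissible, with excess
$$\rho_0:=\rho(F_N)<\binom Nq .$$
We shall decrease the excess until the next lemma applies.

**Lemma 4.2 (last adjustment)** *Let $X$ be an independent flat of an admissible configuration $G$. Suppose that some distinct numbers $(\xi_i)_{i\in X}$ have exactly $\rho(G)$ zero-sum $q$-subsets. Then the conclusion of theorem 4.1 holds. This is the case, with $X=\varnothing$, when $\rho(G)=0$.*

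*Proof* Let $\phi$ be given by lemma 3.3. In the primal case, the vectors $\phi(g_i)\in\mathbb R^d$ are nonzero and have $\Phi(G)-\rho(G)=t$ independent sets.

In the dual case, exactly $t$ subfamilies of $(\phi(g_i))$ span $\mathbb R^q$. The dual matroid is represented by $N$ vectors of $\mathbb R^d$, and its independent sets are the complements of these $t$ subfamilies [14; §§2.1–2.2]. If one of these vectors were zero, one would have
$$t\leqslant\binom{N-1}{\leqslant d-1}+\binom{N-1}{N-1-d}\leqslant\binom{N-1}{\leqslant d-1}+\binom{N-1}{\leqslant d-2}=\binom N{\leqslant d-1},$$
because $N-1-d\leqslant d-2$. This is excluded. □

### 4.2 Block insertion

The configurations used below are direct sums of blocks and of a summand $F_f$, whose vectors are said to be *free*. *Inserting* $U_{k,c}$ means replacing $c$ free vectors by that block. The *cost* of a modification is the resulting decrease of $\Phi$. We set $\sigma_{k,c}:=\binom ck$ in the primal case and $\sigma_{k,c}:=\binom c{\geqslant k}$ in the dual case.

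**Lemma 4.3 (elementary costs)** *For any configuration $G$,*
$$\Phi(G\oplus U_{k,c}\oplus F_1)-\Phi(G\oplus U_{k,c+1})=\sigma_{k,c}\,w_{k+1}(G),\tag{4.2}$$
$$\Phi(G\oplus U_{2j,3j})-\Phi(G\oplus T_{j,z})=z\,w_{2j}(G).\tag{4.3}$$

*Proof* In the primal case,
$$(1+y)P_{U_{k,c}}-P_{U_{k,c+1}}=\sigma_{k,c}\,y^{k+1}\qquad\text{and}\qquad P_{U_{2j,3j}}-P_{T_{j,z}}=z\,y^{2j}.$$
Multiply by $P_G$ and add up the coefficients of degree $\leqslant q$. In the dual case, these differences are $\sigma_{k,c}(y^{k+1}-y^k)$ and $z(y^{2j}-y^{2j-1})$. Multiply by $P_G$ and add up the coefficients of degree $\geqslant q$. □

Let $G=G'\oplus F_f$ be admissible and set $G_c:=G'\oplus U_{k,c}\oplus F_{f-c}$ for $k\leqslant c\leqslant f$, so that $G_k=G$. By (4.2), the cost of passing from $G_c$ to $G_{c+1}$ is
$$\delta_c:=\sigma_{k,c}\,w_{k+1}(G'\oplus F_{f-c-1})\geqslant0.\tag{4.4}$$
The *greedy insertion of rank $k$* replaces $G$ by the admissible $G_c$ with the largest $c$. It is *trivial* if $c=k$.

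**Lemma 4.4 (greedy insertion)** *Suppose that the greedy insertion of rank $k$ yields $c<f$. Then $\rho(G_c)<\delta_c$. If, in addition, $c>k$, then*
$$\rho(G_c)\leqslant\Big(1-\frac1{3+k/(c-k)}\Big)\rho(G).$$
*This factor is at most $1-1/(k+3)$, and at most $4/5$ when $c\geqslant3k/2$.*

*Proof* The first claim says that $G_{c+1}$ is not admissible. For the second one, note that $\sigma_{k,c}\leqslant2\sigma_{k,c-1}+\binom{c-1}{k-1}$ and that $\binom{c-1}{k-1}=\frac k{c-k}\binom{c-1}k\leqslant\frac k{c-k}\sigma_{k,c-1}$. With (4.1), one gets
$$\rho(G_c)<\delta_c\leqslant\Big(2+\frac k{c-k}\Big)\delta_{c-1}\leqslant\Big(2+\frac k{c-k}\Big)\big(\rho(G)-\rho(G_c)\big).\qquad\square$$

### 4.3 The case $q\leqslant N^{1/30}$

In this range, greedy insertions suffice to cancel the excess.

**A. Dual case.** Starting from $F_N$, repeat the greedy insertion of rank $k=q-1\geqslant1$ until it is trivial. Since $w_q=1$, a nontrivial block $U_{k,c}$ costs at least $\sigma_{k,c-1}\geqslant2^{c-q}$. As $\rho_0<N^q$, admissibility implies $c\leqslant q+q\log_2N$.

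By lemma 4.4, there are $O(q^2\ln N)$ nontrivial insertions. They use $O(q^3\ln^2N)=o(N)$ vectors, so that the condition $c<f$ always holds. At the end, $\rho<\delta_k=1$, hence $\rho=0$.

**B. Primal case.** Here $q\geqslant3$. A first greedy insertion of rank 1 yields $U_{1,c_1}\oplus F_\mu$, with $\mu:=N-c_1$. Its admissibility gives
$$\binom N{\leqslant q-1}<\binom\mu{\leqslant q}+c_1\binom\mu{\leqslant q-1}\leqslant(N+1)\binom\mu{\leqslant q-1}.$$
If $\mu\leqslant\sqrt N/2$, then $\binom\mu i\leqslant\binom Ni/(4N)$ for $i\geqslant2$. The right-hand side is then at most $(N+1)(\mu+1)+\frac12\binom N{\leqslant q-1}$, which is a contradiction for large $N$. Hence $\mu>\sqrt N/2$.

All the subsequent insertions are made within a reserve of $u:=\lfloor\mu/(4q)\rfloor$ free vectors. Set $G_0:=U_{1,c_1}\oplus F_{\mu-u}$ and $\omega_j:=w_j(G_0)$. For $i\leqslant q$, one has
$$\binom{\mu-u}i\geqslant\Big(1-\frac{qu}{\mu-q}\Big)\binom\mu i\geqslant\frac12\binom\mu i.$$
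Therefore,
$$\omega_j\leqslant w_j(G_0\oplus G')\leqslant2\omega_j\quad\text{for any }G'\text{ with at most }u\text{ vectors}.\tag{4.5}$$
One also has $\omega_j\leqslant(N+1)\omega_{j+1}$ for $j<q$.

For $k=1,\dots,q-1$ in turn, repeat the greedy insertion of rank $k$ until it is trivial. We claim that phase $k$ starts with
$$\rho<\Lambda_k\,\omega_{k+1},\qquad\text{where }\Lambda_k:=10\,\mu^{\min(k,2)}.\tag{4.6}$$
For $k=1$, lemma 4.4 gives
$$\rho<c_1\binom\mu{\leqslant q-2}\leqslant2(\mu+1)\,c_1\binom{\mu-u}{\leqslant q-3}\leqslant2(\mu+1)\,\omega_2 .$$
For $k\geqslant2$, the trivial insertion that ends phase $k-1$ gives $\rho<2\omega_k\leqslant2(N+1)\omega_{k+1}\leqslant10\mu^2\omega_{k+1}$.

It remains to check that the reserve is never exhausted. By (4.4) and (4.5), the block $U_{k,c}$ costs at least $\binom c{k+1}\omega_{k+1}$. In view of (4.6), admissibility implies
$$c\leqslant(k+1)\Lambda_k^{1/(k+1)}\leqslant4q\mu^{2/3}.$$
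A nontrivial insertion requires $\rho\geqslant\omega_{k+1}$, so that each phase has $O(q\ln N)$ of them, by lemma 4.4. Altogether, $O(q^3\mu^{2/3}\ln N)$ vectors are used. This is $o(u)$, because $q^4\ln N=o(N^{1/6})$.

The last phase ends with $\rho<w_q=1$, hence $\rho=0$.

### 4.4 The case $q>N^{1/30}$

In this range, greedy insertions alone would consume too many vectors. We use them only for the leading digits of the excess. Tuned blocks of increasing sizes remove the next digits, and lemma 4.2 removes the remaining ones.

The scheme rests on the following balance. A tuned block of $3j$ vectors divides the excess by about $4^j$. It takes only $j+2$ vectors away from the flat $X$, which divides the capacity of lemma 4.2 by at most about $2^j$.

#### 4.4.1 Estimates

Note that $\ln N\leqslant30\ln q$. Set $\varepsilon:=q^{-1/10}$ and, for the integers $0\leqslant j\leqslant\varepsilon q$,
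$$\beta_j:=\binom{N-3j}{q-2j}\qquad\text{and}\qquad\alpha_j:=\binom{3j}j\beta_j.$$
In particular, $\alpha_0=\beta_0=\binom Nq$. With $e_1:=q-2j\leqslant e_2:=N-q-j$, one has
$$\frac{\beta_{j+1}}{\beta_j}=\frac{e_1(e_1-1)e_2}{(e_1+e_2)(e_1+e_2-1)(e_1+e_2-2)}\leqslant\frac{1+o(1)}8 .$$
Since $1\leqslant\binom{3j+3}{j+1}/\binom{3j}j\leqslant27/4$, we get, for $j+1\leqslant\varepsilon q$,
$$N^{-3}\leqslant\frac{\beta_{j+1}}{\beta_j}\leqslant\frac17\qquad\text{and}\qquad N^{-3}\leqslant\frac{\alpha_{j+1}}{\alpha_j}\leqslant\frac{27}{28}.\tag{4.7}$$

**Lemma 4.5 (consequences of admissibility)** *Let $G$ be admissible.*

1) *If $G=G'\oplus U_{2j,3j}$ with $1\leqslant j\leqslant\varepsilon q$, then $w_{2j}(G')\geqslant\beta_j/N^2$.*
2) *If $G=G'\oplus U_{k,c}$ with $k\geqslant5\ln N$, then $c\leqslant3kN/q$.*

*Proof* Let $\iota_l$ be the number of independent $l$-subsets of $G$. In the primal case, $\Phi(G)>\binom N{\leqslant q-1}$ gives
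$$\binom N{q-1}<\iota_{q-1}+\iota_q\leqslant N\iota_{q-1}.$$
In the dual case, $\Phi(G)>\binom N{\geqslant q+1}$ gives $\binom N{q+1}<\iota_q+(N-q)\iota_q$, whence $\iota_q\geqslant\binom Nq/N$.

Set $q':=q-1$ in the primal case and $q':=q$ in the dual case. We have shown that a uniformly random $q'$-subset $I$ is independent with probability $\geqslant1/N$.

1) The proportion $\pi_l$ of independent sets among the $l$-subsets of $G'$ is nonincreasing in $l$. An independent $I$ has at least $q'-2j$ elements in $G'$. Conditioning on the part of $I$ lying in the block, we get $\pi_{q'-2j}\geqslant1/N$. Therefore, $w_{2j}(G')\geqslant\binom{N-3j}{q'-2j}/N\geqslant\beta_j/N^2$.

2) The number $Y$ of elements of $I$ in the block is hypergeometric with mean $\bar Y=cq'/N$, and $\Pr(Y\leqslant k)\geqslant1/N$. The Chernoff bound $\Pr(Y\leqslant\bar Y/2)\leqslant e^{-\bar Y/8}$ is valid for this distribution [10; theorem 2.10]. If $\bar Y\geqslant2k$, it yields $\Pr(Y\leqslant k)\leqslant e^{-k/4}<1/N$. Hence $c<2kN/q'\leqslant3kN/q$. □

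**Lemma 4.6 (upper estimates)** *Let $1\leqslant j\leqslant\varepsilon q$. Suppose that $G=G'\oplus F_{3j}$ is admissible and that $G'$ has at least $(1-\varepsilon)N$ free vectors. Then*

1) $w_{2j}(G')\leqslant N^2e^{11\varepsilon j}\beta_j$,
2) *the cost of replacing $F_{3j}$ by $U_{2j,3j}$ is at most $j^2\binom{3j}jw_{2j}(G')\leqslant N^4e^{11\varepsilon j}\alpha_j$.*

*Proof* Set $\theta:=q/(N-q)\leqslant1$ and $\bar\theta:=\theta/(1-2\varepsilon)\leqslant2$. For $f\geqslant(1-\varepsilon)N$ and $i\leqslant q$, one has $\binom f{i-1}\leqslant\bar\theta\binom fi$. Now $P_{G'}$ is the product of such a power $(1+y)^f$ by a polynomial with nonnegative coefficients. Hence $[y^{i-1}]P_{G'}\leqslant\bar\theta\,[y^i]P_{G'}$ for $i\leqslant q$, and
$$w_{l+1}(G')\leqslant\bar\theta\,w_l(G')\qquad\text{for all }l\geqslant0.\tag{4.8}$$

1) One has $w_1(G)\leqslant\binom N{\leqslant q}\leqslant N\binom Nq$. This is clear in the primal case. In the dual case, it follows from $w_1(G)\leqslant2^N-\Phi(G)$ and admissibility. On the other hand, (4.1) and (4.8) give
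$$w_1(G)\geqslant\sum_{i<2j}\binom{3j}iw_{1+i}(G')\geqslant w_{2j}(G')\,\bar\theta^{1-2j}\sum_{i<2j}\binom{3j}i\theta^i\geqslant\tfrac12\,w_{2j}(G')\,\bar\theta^{1-2j}(1+\theta)^{3j}.$$
The last inequality holds because $\theta\leqslant1$ and the sum includes all the $i\leqslant3j/2$.

Set $\lambda:=\theta^2/(1+\theta)^3=q^2(N-q)/N^3$. Since $2/\bar\theta\leqslant N$, we obtain
$$w_{2j}(G')\leqslant N^2(1-2\varepsilon)^{-2j}\lambda^j\binom Nq.$$
Finally, $\beta_j/\binom Nq\geqslant(q-2j)^{2j}(N-q-j)^j/N^{3j}\geqslant(1-2\varepsilon)^{3j}\lambda^j$ and $(1-2\varepsilon)^{-5}\leqslant e^{11\varepsilon}$.

2) By (4.4), the cost is the sum of the $j$ terms $\sigma_{2j,c}\,w_{2j+1}(G'\oplus F_{3j-c-1})$, for $2j\leqslant c<3j$. For these $c$, one has $\binom{c+1}{2j}\geqslant3\binom c{2j}$, so that
$$\sigma_{2j,c}\leqslant j\binom c{2j}\leqslant j\,3^{c-3j}\binom{3j}j .$$
By (4.1), (4.8) and $\bar\theta\leqslant2$, the other factor is at most $3^{3j-c}w_{2j}(G')$. □

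Since costs are nonnegative, point 1 also applies when $G'\oplus U_{2j,3j}$ is admissible.

#### 4.4.2 The construction

If $\rho_0\leqslant\binom Nq\exp(-q^{0.51})$, lemmas 3.2 and 4.2 apply directly to $F_N$, with $X=[1:N]$. We therefore assume that
$$\rho_0>\binom Nq\exp(-q^{0.51}).\tag{4.9}$$

**Algorithm 4.7 (reduction of the excess)** Start from $G:=F_N$.

1. Let $j_1$ be the least integer $j\geqslant q^{1/4}$ such that $N^4\alpha_j\leqslant\rho_0$. Let $j_{i+1}$ be the least integer $j>j_i$ such that $4^j\beta_j\leqslant\beta_{j_i}$. Stop at the first index $s$ such that $\kappa:=j_1+\dots+j_s\geqslant q^{0.85}$.
2. Insert the blocks $U_{2j_i,3j_i}$, for $i=1,\dots,s$.
3. Set $j_0:=\lceil q^{0.52}\rceil$ and repeat the following $\lceil q^{0.27}\rceil$ times. If inserting $U_{2j_0,3j_0}$ would destroy admissibility, go to step 4. Otherwise, make the greedy insertion of rank $2j_0$.
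4. For $i=1,\dots,s$, write $G=G'\oplus U_{2j_i,3j_i}$ with the $i$th block of step 2. Replace this block by $T_{j_i,z_i}$, where $z_i:=\lfloor\rho(G)/w_{2j_i}(G')\rfloor$.

**Proposition 4.8 (validity of the construction)** *For $N$ large, $q>N^{1/30}$ and under (4.9), algorithm 4.7 is well defined and its output satisfies the assumptions of lemma 4.2.*

*Proof* [Step 1] By (4.7) and (4.9), $j_1$ exists and $j_1=O(q^{0.51})$. Furthermore,
$$\rho_0\leqslant N^{3\lceil q^{1/4}\rceil}\alpha_{j_1}.\tag{4.10a}$$
Indeed, if $j_1=\lceil q^{1/4}\rceil$, then $\rho_0<\alpha_0\leqslant N^{3j_1}\alpha_{j_1}$. Otherwise, $\rho_0<N^4\alpha_{j_1-1}\leqslant N^7\alpha_{j_1}$.

Since $4^4\leqslant7^3$, (4.7) shows that $j_{i+1}$ exists and that $j_{i+1}\leqslant4j_i$. Thus $\kappa\leqslant5q^{0.85}$ and all the indices stay below $\varepsilon q$. The minimality of $j_{i+1}$ and (4.7) give
$$4^{j_{i+1}}\beta_{j_{i+1}}\leqslant\beta_{j_i}\leqslant N^3\,4^{j_{i+1}}\beta_{j_{i+1}}.\tag{4.10b}$$
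Combining the first of these inequalities with (4.7), we get
$$j_{i+1}-j_i\geqslant\frac{j_{i+1}}{3\ln N}\qquad\text{and}\qquad\beta_{j_s}\leqslant4^{-\kappa}\binom Nq .\tag{4.10c}$$

[Free vectors] Step 2 uses $3\kappa$ vectors. By lemma 4.5(2), an admissible block in step 3 has at most $6j_0N/q$ vectors, so that this step uses $N_3=O(Nq^{-0.21})$ vectors in all. Both numbers are $o(\varepsilon N)$. The assumptions on the free vectors in lemmas 4.4 and 4.6 therefore hold throughout.

[Step 2] Since $w_{2j_1}(F_{N-3j_1})\leqslant N\beta_{j_1}$, the first block costs at most $N^3\alpha_{j_1}$, by lemma 4.6(2). Let $i\geqslant2$ and suppose that the current configuration is admissible. By lemma 4.6(2), (4.7) and (4.10c), the $i$th block costs at most
$$N^4e^{11\varepsilon j_i}(27/28)^{j_i/(3\ln N)}\alpha_{j_1}\leqslant\alpha_{j_1},$$
where we have used $\varepsilon\ln N\to0$ and $j_i\geqslant q^{1/4}$. The cumulated cost never exceeds $(N^3+s)\alpha_{j_1}\leqslant\rho_0$. By induction, admissibility is preserved.

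[Step 3] Each insertion has $c\geqslant3j_0$, hence multiplies the excess by at most $4/5$ (lemma 4.4). If the loop is left early, then lemma 4.6(2), (4.7) and (4.9) give
$$\rho<N^4e^{11\varepsilon j_0}\alpha_{j_0}\leqslant\binom Nq\exp(-q^{0.52}/50)\leqslant\rho_0\exp(q^{0.51}-q^{0.52}/50).$$
In both cases, using (4.10a), the step ends with
$$\rho\leqslant(4/5)^{q^{0.27}}\rho_0\leqslant\alpha_{j_1}\exp(-q^{0.26}).\tag{4.10d}$$

[Step 4] Provided $T_{j_i,z_i}$ exists, (4.3) and lemma 4.6(1) show that the $i$th replacement leaves
$$0\leqslant\rho<w_{2j_i}(G')\leqslant N^2e^{11\varepsilon j_i}\beta_{j_i}.\tag{4.10e}$$
We check (3.1) by induction. By lemma 4.5(1) and (4.10d),
$$z_1\leqslant N^2\binom{3j_1}{j_1}\exp(-q^{0.26}).$$
This implies (3.1), because $\sqrt{j_1}=O(q^{0.255})$. Next, by lemma 4.5(1), (4.10e) and (4.10b),
$$z_{i+1}\leqslant N^4e^{11\varepsilon j_i}\beta_{j_i}/\beta_{j_{i+1}}\leqslant N^7(4e^{11\varepsilon})^{j_{i+1}}\leqslant5^{j_{i+1}}.$$
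This also implies (3.1), because $\binom{3j}j\geqslant6^j$ for large $j$.

[Output] By (4.10e) and (4.10c), the output $G$ is admissible and
$$\rho(G)\leqslant N^2e^{11\varepsilon\kappa}4^{-\kappa}\binom Nq\leqslant3^{-\kappa}\binom Nq .$$
Let $X$ consist of the free vectors and of $2j_i-2$ vectors of each tuned block. Any $2j_i-1$ vectors of such a block are independent, so that $X$ is an independent flat.

The number of vectors outside $X$ is $N':=N_3+\kappa+2s=o(N)$. Since $q\leqslant N/2$,
$$\binom{|X|}q=\binom Nq\prod_{l=0}^{N'-1}\Big(1-\frac q{N-l}\Big)\geqslant\binom Nq\,e^{-2qN'/N}.$$
Now $s\leqslant\kappa q^{-1/4}$ and $qN_3/N=O(q^{0.79})$, while $\kappa\geqslant q^{0.85}$. Hence $2qN'/N\leqslant\kappa+o(\kappa)$. One also has $\sqrt q\ln^2N=o(\kappa)$.

Lemma 3.2, with $M=|X|$ and $k=q$, therefore provides any number of zero-sum $q$-subsets up to $e^{-\kappa-o(\kappa)}\binom Nq$. As $e<3$, this range contains $\rho(G)$. □

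Sections 4.3 and 4.4, together with lemma 4.2, prove theorem 4.1.

## 5 Description of the sets of cardinals

### 5.1 The attained values

For $p$ large, let $K$ be the largest integer such that $K(K+1)\leqslant2p-6$. With the notation of proposition 2.2, set
$$t_*:=\tau_{K-1}+1=Kp-\tfrac12K(K+1)+2 .$$
One has $\sqrt{2p}-2\leqslant K\leqslant\sqrt{2p}-\frac12$ and $K(K+1)=2p-O(\sqrt p)$. It follows that
$$p(\sqrt{2p}-3)\leqslant(K-1)p<t_*\leqslant p(\sqrt{2p}-1).\tag{5.1}$$

**Theorem 5.1 (possible cardinals of the B-differential)** *There is an absolute constant $p_0$ such that, for all $p\geqslant p_0$ and all $n\geqslant1$, the set $\mathcal K(n,p)$ is given by (1.1). Furthermore, all its elements $\geqslant(2p)^{3/2}$ belong to $\mathcal K^\circ(n,p)$.*

*Proof* 1) *Ranks $p$ and $p-1$.* If $V$ has rank $p$, then $|\mathcal S(V)|=2^p$. If it has rank $p-1$, its null space is spanned by a vector with $c$ nonzero components. Every $c\in[2:p]$ is possible, and the columns are pairwise non-colinear when $c\geqslant3$. Exactly $2^{p-c}$ index sets have nullity one, so that (2.1) gives $|\mathcal S(V)|=2^p-2^{p-c+1}$.

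If $V$ has rank $\leqslant p-2$, then $|\mathcal S(V)|\leqslant W(p-2,p)=2^p-2p$. With (2.1) and the evenness of $|\mathcal S(V)|$, this proves "$\subseteq$" in (1.1). It remains to realize $2t$ for every positive integer $t\leqslant W(\min(n,p-2),p)/2$.

2) *Ranks 4 to $p-2$.* Suppose that $W(r-1,p)<2t\leqslant W(r,p)$, with $4\leqslant r\leqslant\min(n,p-2)$. Theorem 4.1, with $N=p-1$ and $d=r-1$, and proposition 3.1 give $2t\in\mathcal K^\circ(r,p)\subseteq\mathcal K^\circ(n,p)$.

3) *Rank 3.* One has $\tau_k-\tau_{k-1}=p-k-1$ and $\tau_{p-2}=1+\binom p2=W(3,p)/2$. For $k>K$, one has $\binom k2\geqslant p-k-2$, so that the $k$th interval (2.2) contains all the integers of $(\tau_{k-1},\tau_k]$. Moreover, $\tau_K\leqslant t_*+p\leqslant p\sqrt{2p}$. Hence $2t\in\mathcal K^\circ(3,p)$ whenever $(2p)^{3/2}\leqslant2t\leqslant W(3,p)$.

4) *Small values.* Repeating a column does not change $|\mathcal S(V)|$. If $t\leqslant p$, it suffices to use $t$ distinct directions in a plane, or a single direction when $t=1$. This settles the case $n\leqslant2$.

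If $p<t\leqslant1+\binom p2$, let $p'\leqslant p$ be the least integer such that $t\leqslant1+\binom{p'}2$. Then $p'\geqslant\sqrt p$ is large and $t>\binom{p'-1}2\geqslant p'\sqrt{2p'}$. Point 3 applies with $p'$ in place of $p$. □

**Corollary 5.2 (fewest components)** *Let $c$ be a sufficiently large even integer and set $p:=\lceil\log_2c\rceil$. Consider the least $m$ for which some $H$ with $m$ components, in any number of variables, has a B-differential of cardinal $c$. Then $m=p$ if $2^p-c$ is zero, a power of two, or at least $2p$. Otherwise, $m=p+1$.*

*Proof* One needs $2^m\geqslant c$. Apply (1.1) with $p$ and with $p+1$ columns, noting that $c\leqslant2^{p+1}-2(p+1)$. □

All the values in (1.1) occur for standard linear complementarity problems with a symmetric positive definite matrix of order $p$. Indeed, for $H(x)=\min(x,x+V^{\mathsf T}Vx)$, the set $\partial_BH(0)$ is in bijection with $\mathcal S(V^{\mathsf T}V)$. This set is $\mathcal S(V)$, since $V^{\mathsf T}V$ and $V^{\mathsf T}$ have the same range.

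### 5.2 Optimality of the threshold for distinct hyperplanes

One could expect higher ranks to fill the last gap in Martinov's list. We show that they do not. The next lemma adapts to higher rank some estimates that are familiar in the plane [1,12].

**Lemma 5.3 (bounds from a plane of columns)** *Suppose that $V$ has rank $\geqslant4$ and $p$ pairwise non-colinear columns. Let $\ell$ be the largest number of columns lying in a two-dimensional subspace, and let $t:=|\mathcal S(V)|/2$. Then $t\geqslant p(p-1)/\ell$, and there is an integer $\nu\geqslant2(p-\ell)$ such that $\nu\ell\leqslant t\leqslant\nu p$.*

*Proof* 1) A generic linear map $\phi$ onto $\mathbb R^3$ preserves the ranks $\leqslant3$, and $\mathcal S(\phi V)\subseteq\mathcal S(V)$. The columns of $\phi V$ define $p$ projective lines, whose intersection points $\zeta$ have multiplicities $\ell_\zeta\leqslant\ell$. By Euler's formula,
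$$t\geqslant1+\sum_\zeta(\ell_\zeta-1)\geqslant\frac2\ell\sum_\zeta\binom{\ell_\zeta}2=\frac{p(p-1)}\ell .$$

2) Let $\Pi$ be a two-dimensional subspace containing $v_1,\dots,v_\ell$, say. Call $g\in\Pi$ *generic* if every span of columns that contains $g$ also contains $\Pi$. Only finitely many directions of $\Pi$ are not generic.

For a generic $g$, the arrangement induced on $g^\perp$ is defined by the projections of the $v_i$'s on $g^\perp$, which are nonzero. Projecting increases the nullity of an index set by one if its span contains $\Pi$, and leaves it unchanged otherwise. By (2.1), the number $2\nu$ of induced cells does not depend on the generic $g$.

The projections have $p-\ell+1$ distinct directions and rank $\geqslant3$. A generic map onto $\mathbb R^3$ and proposition 2.2 give $\nu\geqslant2(p-\ell)$.

3) The first $\ell$ hyperplanes cut $\mathbb R^n$ into $2\ell$ open sectors. Each sector contains an open half, bounded by $\Pi^\perp$, of some $g^\perp$ with $g$ generic. By symmetry, this half meets $\nu$ cells. Hence $2t\geqslant2\ell\nu$.

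4) Call $I$ *unbroken* if it contains no matroid circuit deprived of its least index. Unbroken sets are independent and their subsets are unbroken. We use the broken circuit theorem [2; §7.4]: the sum of $(-1)^{\operatorname{null}(V_{:,I})}$ over the sets $I$ with a given span is the number of unbroken sets with that span.

By (2.1), there are $2t$ unbroken sets. Exactly $t$ of them contain the index 1, since adding or removing this index preserves the property. Let $t'$ be the number of unbroken sets whose span contains $\Pi$. All of these contain the index 1, because their span contains $v_1$. Formula (2.1), applied to the projections as in point 2, reads $2\nu=2t-2t'$. Hence exactly $\nu$ unbroken sets contain 1 and have a span that does not contain $\Pi$.

Take one of the $t'$ other sets and expand $v_2$ on it. Removing an index $i\ne1$ with a nonzero coefficient yields one of these $\nu$ sets. Therefore, $t'\leqslant(p-1)\nu$ and $t\leqslant p\nu$. □

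**Theorem 5.4 (a gap common to all dimensions)** *For $p$ large, the even integer $2t_*$ lies in $[(2p)^{3/2}-6p,(2p)^{3/2}]$ and belongs to no $\mathcal K^\circ(n,p)$.*

*Proof* The location of $2t_*$ follows from (5.1). Suppose that $|\mathcal S(V)|=2t_*$ for some $V$ with $p$ pairwise non-colinear columns. Since $t_*>p$, its rank is at least 3.

The rank is not 3. Indeed, the intervals (2.2) with $k<K$ end before $t_*$. The $K$th one starts at $\tau_{K-1}+p-1-\binom{K+1}2\geqslant t_*+1$. Those with $k>K$ start at or after $\tau_{k-1}-1\geqslant\tau_K-1>t_*$.

Lemma 5.3 therefore applies, and we distinguish two cases.

- If $\ell\leqslant p/2$, the inequalities $2\ell(p-\ell)\leqslant t_*\leqslant p\sqrt{2p}$ force $\ell\leqslant\sqrt p$. Multiplying the two lower bounds on $t_*$ gives
$$t_*^2\geqslant2p(p-1)(p-\ell)\geqslant p^2(2p-2\sqrt p-2).$$
By (5.1), however, $t_*^2\leqslant p^2(2p-2\sqrt{2p}+1)$, which is smaller for large $p$.
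- If $\ell>p/2$, then $\nu<2t_*/p<p$. Also $\nu\geqslant t_*/p>K-1$, so that $\nu\geqslant K$. Since $\ell\geqslant p-\nu/2$,
$$t_*\geqslant\nu(p-\nu/2)\geqslant Kp-K^2/2 .$$
This contradicts the definition of $t_*$ as soon as $K>4$. □

## 6 Discussion

For large $p$ and $n\leqslant p-2$, evenness and Winder's bound are the only constraints on the cardinal of the B-differential. When $n\geqslant p-1$, fewer than $p$ further values are excluded, because a matrix of nullity one has a single circuit.

The constant $p_0$ provided by the proof is very large, and we have not tried to reduce it. It cannot be dispensed with, since $38\notin\mathcal K(4,6)$ although $W(4,6)=52$. Indeed, $W(3,6)=32$, so that $V$ would have rank 4. Consider a $6\times2$ matrix whose columns span its null space. Suppose that it has $c_0$ zero rows and that its other rows form colinearity classes of sizes $c_1,c_2,\dots$. Then (2.1) gives
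$$64-|\mathcal S(V)|=2^{c_0+1}\sum_{i\geqslant1}(2^{c_i}-1).$$
The value 26 would require $c_0=0$ and a sum equal to 13, whereas the odd sums given by the partitions of 6 are 7, 9, 11, 17 and 63.

Three questions are left open: the least valid $p_0$, the exact list of the elements of $\mathcal K^\circ(n,p)$ below $(2p)^{3/2}$ in general dimension, and the values attained when the rank of $V$ is prescribed rather than bounded.
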